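# Iterative Refining for Fair Classification: Polynomial Smoothed Complexity and a Barrier for the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair classifier can be trained by alternating two steps: select the data points that best trade loss against a fairness measure, then retrain on them. Ye and Xie (2020) proposed this iterative refining strategy (IRS) as a scalable substitute for mixed-integer programming and proved that it terminates. We study how long it runs when the $N$ feature vectors in $\mathbb R^d$ carry Gaussian noise of size $\sigma$. For logistic regression with regularization $\lambda$ and any of their fairness measures, IRS with high probability reaches an exact fixed point from every start within $\mathrm{poly}(N,d,1/\sigma,1/\lambda)$ iterations, whatever the weight of the fairness penalty. For bounded features and fixed $\lambda$, a polynomial bound holds even when the measure is an arbitrary set function, although without noise $2^N-2$ iterations can occur in dimension one. The support vector machine behaves differently. For the model without intercept, the smoothed complexity over all fairness measures is $\exp(\tilde\Theta(\sqrt d))$, and it is superpolynomial already for equal opportunity. Finally, with randomly perturbed thresholds, IRS takes $2^{O(\sqrt N)}$ expected iterations with any exact black-box learner.

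## 1. Introduction

Classifiers used in lending, medicine and criminal justice are increasingly required to treat protected groups alike. The usual requirements compare counts of correct decisions, so they are discontinuous in the model parameters. Ye and Xie (2020) express these counts through one binary selection variable per data point. Their mixed-integer programs can be solved only at moderate sizes, so the scalability of their framework rests on IRS.

Their analysis shows that IRS stops because there are finitely many selections, which gives a bound of $2^N$ iterations. Stopping at a tolerance $\delta>0$ trivially gives a bound proportional to $1/\delta$, but it need not return a fixed point, and their approximation bound concerns the limit of the iteration. This paper asks whether IRS reaches that limit quickly. The answer depends far more on the loss than on the fairness measure.

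### 1.1 Relevant Literature

**Selection and Retraining.** Without a fairness term, IRS is the inner loop of self-paced learning (Kumar et al., 2010). With a cardinality constraint, it is iterative trimming (Rousseeuw and Van Driessen, 2006). Shen and Sanghavi (2019) bound the estimation error of trimming under a planted model. Roh et al. (2021) add fairness constraints and note that their method has no convergence guarantee. For a measure based on $G$ counts, enumerating the orderings of the margins bounds the number of iterations by $N^{O(d+G)}$; Lauer (2018) uses a related enumeration. We know of no earlier bound polynomial in the dimension on the time to reach a fixed point, even without fairness.

**Smoothed Analysis.** The model is due to Spielman and Teng (2004). Polynomial bounds are known for the iterative closest point method (Arthur and Vassilvitskii, 2009) and for $k$-means (Arthur et al., 2011). From these works we take the strategy of bounding progress by the squared movement of the model. Three difficulties are new here: selection is governed by an arbitrary set function, retraining has no closed form, and a logistic update can be exponentially small without any coincidence in the data.

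**Other Tools.** Lemma 4 is an isolation lemma in the tradition of Beier and Vöcking (2006), proved by a shift of the noise as in Kalai and Vempala (2005). Our treatment of multiple ties follows Röglin and Teng (2009). Lemma 2 adapts the doubling construction for symmetric threshold networks (Goles and Olivos, 1981). The second moment argument in Lemma 11 resembles the one for number partitioning (Karmarkar et al., 1986).

### 1.2 Summary of Contributions

For data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, put $a_i=y_ix_i$, $\theta=(w,b)$ and $m_i(\theta)=a_i^\top w+y_ib$. The objective is

$$H(\theta,z)=\frac1N\sum_{i\in[N]}z_i\big(\ell(m_i(\theta))-t\big)+\lambda\|w\|^2+\rho F(z),\qquad z\in Z\subseteq\{0,1\}^N,\tag{1}$$

where $\ell$ is the loss, $t$ is a threshold and $F$ is the fairness measure. Let $P=Nd/(\lambda\sigma)$. Our results are as follows.

(i) For every $F$ and $Z$, only $P^{O(d)}$ selections are reachable after perturbation (Proposition 5).

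(ii) For the logistic loss and a measure based on $G$ counts, every run has length $P^{O(G)}$ (Theorem 7). Taking $G=4$ covers overall misclassification rate, false positive rate, equal opportunity and demographic parity. Corollary 8 treats arbitrary measures.

(iii) For the hinge loss, every run has length $P^{O(\sqrt d)}$ (Theorem 9). Runs of length $2^{\Omega(\sqrt d)}$ occur with $P=d^{O(1)}$, and runs of length $2^{d^{1/6}}$ occur for equal opportunity (Theorem 10).

(iv) With random thresholds, the bound $2^{O(\sqrt N)}$ holds for every exact learner (Theorem 12).

Section 2 gives the model and the noiseless examples. Section 3 studies the selection step, and Section 4 proves the main theorem. Sections 5 and 6 treat support vector machines and black-box classifiers, and Section 7 concludes.

*Notation.* We identify $z$ with its support and write $z\triangle z'$ for the symmetric difference. The all-ones vector is $\mathbf 1$, and $e_i$ is a unit vector. All implied constants are absolute. We use three standard facts.

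- **(F1)** A Gaussian vector in $\mathbb R^k$ with covariance at least $v^2I$ has norm at most $x$ with probability at most $(x/v)^k$.
- **(F2)** An affine subspace of dimension $r$ projects injectively onto some $r$ coordinates. Hence it contains at most $2^r$ binary vectors.
- **(F3)** If $X\in\mathbb R^r$ has independent coordinates with densities at most $\phi$, and $B$ is a nonsingular integer matrix, then $BX$ lies in a given cube of side $x$ with probability at most $(\phi x)^r$.

## 2. A Motivating Special Case: IRS without Noise

### 2.1 The Algorithm

We assume $N,d\ge2$ and $\lambda,\sigma\in(0,1]$, except that $d=1$ in Proposition 1. We consider two models.

- In the *logistic model*, $\ell(m)=\log(1+e^{-m})$, and the intercept is either free or fixed at zero. If it is free, every $z\in Z$ must contain both labels, so that retraining has a unique minimizer.
- In the *hinge model*, $\ell(m)=\max\{0,1-m\}$ and $b=0$.

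Let $\theta(z)=(w(z),b(z))$ be the unique minimizer of

$$f_z(\theta)=\frac1N\sum_iz_i\ell(m_i(\theta))+\lambda\|w\|^2 .$$

For a margin vector $m\in\mathbb R^N$, let $\mathrm{Sel}(m)$ minimize (1) over $Z$, with ties broken by any fixed order. A *run* starts at any $z^0\in Z$ and follows

$$\theta^k=\theta(z^k),\qquad z^{k+1}=\mathrm{Sel}(m(\theta^k)).$$

Its *length* $T$ is the first $k$ with $\theta^{k+1}=\theta^k$, after which nothing changes. Starting from a model instead of a selection adds one iteration.

The values $H^k=H(\theta^k,z^k)$ never increase, and they decrease strictly whenever $\theta$ changes. It follows that $\theta^0,\dots,\theta^T$ are distinct. Indeed, if $\theta^j=\theta^k$ with $j<k\le T$, then $H^{j+1}=H^{k+1}$, which forces $\theta^{j+1}=\theta^k=\theta^j$.

### 2.2 Exponentially Long Runs

Where the loss is linear, IRS takes the following form.

**Definition.** A *counter* with parameters $(r,q,Q)$ and length $L$ consists of vectors $p_1,\dots,p_r\in\mathbb R^q$ and numbers $c_1,\dots,c_r$, all of norm at most $Q$, a function $F_0$ on $\{0,1\}^r$, and distinct vectors $z^0,\dots,z^L\in\{0,1\}^r$. For each $k<L$, the vector $z^{k+1}$ must minimize

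$$F_0(z)-\sum_iz_i\Big(c_i+p_i^\top\sum_jz^k_jp_j\Big),\tag{2}$$

and every other $z$ must be worse by at least $1/2$.

The *binary counter* has $q=1$, $p_i=2^{i-1}$, $c_i=0$ and $F_0(z)=(n(z)-1)^2/2$, where $n(z)=\sum_i2^{i-1}z_i$. If $n(z^k)=k$, then (2) equals $(n(z)-k-1)^2/2$ plus a constant. Thus $L=2^r-1$, and we may take $Q=2^r$.

**Proposition 1.** *In both models, with $b=0$ and $d=1$, there is an instance with a run of length at least $2^N-2$.*

*Proof.* Use the binary counter with $r=N$. Let $c=-\ell'(0)$, $a_i=\gamma2^{i-1}$, $t=\ell(0)$ and $\rho F=c^2\gamma^2F_0/(2\lambda N^2)$. As $\gamma\to0$, we have $w(z)=c\gamma n(z)/(2\lambda N)+O(\gamma^3)$. The selection step therefore minimizes $c^2\gamma^2/(2\lambda N^2)$ times (2), up to an error $O(\gamma^4)$. For small $\gamma$, the run follows the counter. ∎

We will also need a counter without a penalty.

**Lemma 2.** *For $r=3k+1$, there is a counter with $F_0=0$, $q=r$, $Q=2^{O(r\log r)}$ and $L\ge2^k$.*

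*Proof.* We build positive integers $\omega_i$, numbers $o_i\in\mathbb Z+\frac12$, and a symmetric matrix $B$ with diagonal entries $r$ and other entries in $\{0,\pm1\}$. All nodes update simultaneously, and node $i$ is on at the next step exactly when

$$\psi_i(z)=o_i+\sum_jB_{ij}\omega_jz_j>0.$$

We maintain $|o_i|\le S:=\sum_j\omega_j$. Let $L$ be the first time at which the network, started at $0$, reaches $\mathbf 1$. One node with $\omega=1$ and $o=1/2$ has $L=1$.

Given a network, let $\Lambda=3rS$ and add nodes $\mathrm a,\mathrm b,\mathrm c$ with weights $\Lambda,2\Lambda,\Lambda$. Join them to every old node with entries $+1,-1,+1$, respectively. Set $B_{\mathrm{ab}}=B_{\mathrm{bc}}=1$ and $B_{\mathrm{ac}}=0$. Writing $x\in[0,S]$ for the total weight of the old nodes that are on, choose the offsets so that

$$\begin{aligned}\psi_{\mathrm a}&=x-S+\tfrac12+r\Lambda z_{\mathrm a}+2\Lambda z_{\mathrm b},\\ \psi_{\mathrm b}&=-x-\tfrac12+\Lambda z_{\mathrm a}+2r\Lambda z_{\mathrm b}+\Lambda z_{\mathrm c},\\ \psi_{\mathrm c}&=x-S-\tfrac12+2\Lambda z_{\mathrm b}+r\Lambda z_{\mathrm c}.\end{aligned}$$

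Each old $\psi_i$ had absolute value below $\Lambda$, and it gains the term $\Lambda(z_{\mathrm a}-2z_{\mathrm b}+z_{\mathrm c})$.

The new nodes stay off through time $L$. They switch on permanently at times $L+1$, $L+2$ and $L+3$. At time $L+3$ all old nodes are off and the added term is zero, so the old network repeats its run. Thus $L$ becomes $2L+3$, while $S$ is multiplied by $12r+1$.

After $k$ rounds, $B$ is diagonally dominant and hence positive definite. Choose $p_i$ with $p_i^\top p_j=\omega_i\omega_jB_{ij}$, and put $c_i=\omega_io_i$. The bracket in (2) is then $\omega_i\psi_i(z^k)$, which has absolute value at least $1/2$. The states up to time $L$ are distinct because the update is deterministic. ∎

## 3. Subdata Selection under Noise

From now on, an adversary fixes the labels, $F,Z,t,\rho,\lambda$, and centers $\bar x_i$ in the unit ball. The features $x_i\sim\mathcal N(\bar x_i,\sigma^2I)$ are then drawn independently. The start of a run may depend on the noise.

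Put $R=P^3$, and call the data *bounded* if all $\|x_i\|\le R-1$. Each margin is then $R$-Lipschitz in $\theta$.

Let $b_0(z)$ be the optimal intercept when $w=0$. For a free intercept, it is the logarithm of the ratio of selected positive to selected negative points; otherwise it is zero. It takes at most $N^2$ values and satisfies $|b_0|\le\log N$ and $|\ell'(\pm b_0)|\ge1/N$.

### 3.1 The Trained Models

**Lemma 3.** *For bounded data and all $z,z'\in Z$:*

*(a) $\|w(z)\|\le\lambda^{-1/2}$ and $|b(z)-b_0(z)|\le\max_i\|x_i\|\,\|w(z)\|$;*

*(b) $\|w(z)\|\ge P^{-O(1)}\min\{1,\|\sum_iz_i\ell'(y_ib_0(z))a_i\|\}$;*

*(c) $f_z(\theta(z'))-f_z(\theta(z))\ge P^{-O(1)}\|\theta(z')-\theta(z)\|^2$.*

*Proof.* Write $(w,b)=\theta(z)$ and $m_i=m_i(\theta(z))$.

(a) The first bound follows from $f_z(0)\le1$. For a free intercept, $\partial_bf_z$ is a sum of strictly increasing functions of the numbers $x_i^\top w+b$. It vanishes at both $(0,b_0)$ and $(w,b)$, which gives the second bound.

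(b) We may assume $\|w\|<1/R$. Then $2\lambda Nw=-\sum_iz_i\ell'(m_i)a_i$. Moreover, $|\ell'(m_i)-\ell'(y_ib_0)|\le2R\|w\|$ in both models. So the sum in (b) has norm at most $2N(\lambda+R^2)\|w\|$.

(c) Without an intercept, this is strong convexity. For a free intercept, we first find a selected point with $\ell''(m_i)\ge P^{-O(1)}$. If $\|w\|\le1/R$, any selected point works, since $|m_i|\le2+\log N$. Otherwise, $\theta^\top\nabla f_z=0$ gives

$$\sum_iz_i|\ell'(m_i)|\,m_i=2\lambda N\|w\|^2\ge2\lambda N/R^2 .$$

All margins are at most $P^{O(1)}$. Hence some selected point has $m_i>0$ and $|\ell'(m_i)|\ge P^{-O(1)}$, and for it $\ell''(m_i)\ge|\ell'(m_i)|/2$.

Since $|\ell'''|\le\ell''$, this curvature changes by at most a factor $e$ within distance $1/R$ of $\theta(z)$. On that ball, the Hessian in direction $(v,\beta)$ is at least

$$2\lambda\|v\|^2+P^{-O(1)}(a_i^\top v+y_i\beta)^2\ge P^{-O(1)}\|(v,\beta)\|^2 .$$

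Outside the ball, convexity gives at least linear growth. This suffices because all trained models have norm at most $P^{O(1)}$. ∎

For bounded data, every run therefore satisfies

$$H^k-H^{k+1}\ge P^{-O(1)}\|\theta^{k+1}-\theta^k\|^2,\qquad H^1-\inf H\le P^{O(1)}.\tag{3}$$

For the second inequality, let $z^*$ minimize $\rho F(z)-t\sum_iz_i/N$, with value $\Phi^*$. Then $H\ge\Phi^*$, while $H^1\le H(\theta^0,z^*)\le\Phi^*+P^{O(1)}$. In particular, (3) does not involve $F$, $\rho$ or $t$.

### 3.2 Few Selections Are Reachable

Define $\mathcal S_\varepsilon(m)=\{\mathrm{Sel}(m'):\|m'-m\|_\infty\le\varepsilon\}$.

**Lemma 4.** *If $m$ has independent Gaussian coordinates with standard deviations at least $v$, then $\mathbb E|\mathcal S_\varepsilon(m)|\le(1+\varepsilon/v)^N$.*

*Proof.* Suppose $z=\mathrm{Sel}(m')$. Raise the margins of the points in $z$ and lower all others. Since $\ell$ is nonincreasing, no competitor gains relative to $z$, so $z$ is still selected. Hence $z\in\mathcal S_\varepsilon(m)$ implies $\mathrm{Sel}(m+\varepsilon(2z-\mathbf 1))=z$.

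Let $\varphi_i$ be the density of $m_i$, and put $\varphi_i^*(x)=\max_{|u|\le\varepsilon}\varphi_i(x+u)$. Then

$$\mathbb P\big(z\in\mathcal S_\varepsilon(m)\big)\le\int_{\mathrm{Sel}^{-1}(z)}\prod_i\varphi_i^*(x_i)\,dx .$$

These regions are disjoint, and $\int\varphi_i^*=1+2\varepsilon\max\varphi_i\le1+\varepsilon/v$. Summing over $z$ proves the claim. ∎

We now reveal the noise in two rounds. Put $\varsigma=\sigma/(6RN)$ and write $a_i=a_i'+\varsigma g_i$. Here $g_i$ is standard Gaussian and independent of $a_i'$, whose covariance is $(\sigma^2-\varsigma^2)I$.

**Proposition 5.** *There is a set $\mathcal C\subseteq Z$ of size $P^{O(d)}$, determined by the $a_i'$ alone, with the following property. With probability at least $1-3P^{-3d}$, the data are bounded and $z^k\in\mathcal C$ for every run and every $k\ge1$.*

*Proof.* By the Gaussian tail bound, with probability at least $1-P^{-3d}$ the data are bounded and all $\|g_i\|\le R$.

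For $z\ne0$, the sum in Lemma 3(b) is Gaussian with covariance at least $(\sigma/N)^2I$. Apply (F1) and a union bound over $z$. Outside a further event of probability $P^{-3d}$,

$$2^{-N}P^{-O(1)}\le\|w(z)\|\le P\qquad\text{for all }z\in Z\setminus\{0\}.$$

This range consists of $P^{O(1)}$ dyadic shells. Taking a net in each shell gives $P^{O(d)}$ vectors $w'$ such that every $w$ in the range has some $w'$ with $\|w-w'\|\le\varsigma\|w'\|$. For a free intercept, pair each $w'$ with a grid of spacing $\varsigma\|w'\|$ on the intervals of radius $2R\|w'\|$ around the possible values of $b_0$. Otherwise take $b'=0$.

We obtain $P^{O(d)}$ fixed pairs $(w',b')$. By Lemma 3(a), for every $z\ne0$ one of them satisfies

$$|m_i(\theta(z))-(a_i'^\top w'+y_ib')|\le3R\varsigma\|w'\|\qquad\text{for all }i.$$

The numbers $m_i'=a_i'^\top w'+y_ib'$ are independent Gaussians with standard deviation at least $\sigma\|w'\|/2$. By Lemma 4, the set $\mathcal S_{3R\varsigma\|w'\|}(m')$ has expected size at most $(1+1/N)^N\le e$.

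Let $\mathcal C$ be the union of these sets together with $\mathrm{Sel}(0)$. By Markov's inequality, its size is at most $P^{O(d)}$ outside an event of probability $P^{-3d}$. On that event, replace $\mathcal C$ by the empty set. ∎

In Sections 4 and 5.1 we condition on the $a_i'$. The set $\mathcal C$ is then fixed, while the $g_i$ remain random.

## 4. Logistic Regression: A Polynomial Bound

Define the *slope* $s_i(\theta)=|\ell'(m_i(\theta))|=1/(1+e^{m_i(\theta)})$. It is the probability that the model assigns to the wrong label. A unit change of the margin changes it by at most a factor $e$. Put

$$\nu(z,z')=\max_{i\in z\triangle z'}s_i(\theta(z)),$$

with $\nu(z,z)=0$. The next result says that the effects of exchanged points never cancel, however many there are.

**Proposition 6.** *With probability at least $1-4P^{-3d}$, the conclusion of Proposition 5 holds and all $z,z'\in\mathcal C$ satisfy*

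$$P^{-O(1)}\nu(z,z')\le\|\theta(z)-\theta(z')\|\le P^{O(1)}\nu(z,z').\tag{4}$$

*Proof.* Since $\nabla f_z(\theta(z))=0$, we have $\|\nabla f_{z'}(\theta(z))\|\le R\,\nu(z,z')$. Convexity and Lemma 3(c) give the upper bound.

For the lower bound, fix $z,z'\in\mathcal C$ and $i\in z'\setminus z$. The model $\theta(z)$ does not depend on $g_i$. Condition on the other $g_j$ and on $g_i^\top w(z)$. Then $s_i(\theta(z))$ is fixed, and

$$N\nabla_wf_{z'}(\theta(z))=-s_i(\theta(z))\,a_i+\text{a fixed vector}.$$

The vector $a_i$ still has variance $\varsigma^2$ in $d-1$ orthogonal directions. By (F1), the display has norm at most $x\,s_i(\theta(z))$ with probability at most $(x/\varsigma)^{d-1}$. Since $d-1\ge d/2$, some $x=P^{-O(1)}$ makes $N|\mathcal C|^2(x/\varsigma)^{d-1}\le P^{-3d}$.

The gradient of $f_{z'}$ is $(2+R^2)$-Lipschitz and vanishes at $\theta(z')$. Outside the exceptional event, it follows that $s_i(\theta(z))\le P^{O(1)}\|\theta(z)-\theta(z')\|$. The same bound holds for $s_i(\theta(z'))$, because $s_i$ is $R$-Lipschitz. Exchanging $z$ and $z'$ completes the proof. ∎

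We say that $(F,Z)$ is *based on $G$ counts* if $[N]$ can be partitioned into $G$ cells so that $F(z)$ and membership in $Z$ depend only on how many points $z$ selects in each cell.

**Theorem 7.** *In the logistic model, with probability at least $1-P^{-d}$, every run satisfies the following.*

*(i) For arbitrary $(F,Z)$, we have $\sum_{k<T}\nu(z^k,z^{k+1})^2\le P^{O(1)}$.*

*(ii) If $(F,Z)$ is based on $G$ counts, then $T\le P^{O(G)}$.*

*Proof.* Work on the event of Proposition 6. By (3) and (4),

$$\nu(z^k,z^{k+1})^2\le P^{O(1)}(H^k-H^{k+1})\qquad(k\ge1).\tag{5}$$

Summing proves (i), since the term $k=0$ is at most one.

Part (ii) needs more work, because slopes can be exponentially small. We show in three steps that when only small slopes are involved, correspondingly little decrease is available.

**Step 1: Freezing the slopes.** Let $\eta=P^{-C}$ for a large constant $C$. By (3), we can cut $\{1,\dots,T\}$ into $P^{O(1)}/\eta$ intervals on each of which $H^k$ varies by at most $\eta$. Fix one interval, with first index $j$.

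We claim that all its models lie in the ball $\mathcal B$ of radius $1/R$ around $\theta^j$. Suppose this holds before index $k$. Each $i\in z^j\triangle z^k$ was exchanged at some step $h\in[j,k-1]$, so (5) gives

$$s_i(\theta^j)\le e\,s_i(\theta^h)\le P^{O(1)}\sqrt\eta .$$

By (4), $\|\theta^k-\theta^j\|\le P^{O(1)}\sqrt\eta$. This is at most $1/R$ when $C$ is large, which proves the claim.

Put $\mu(k,l)=\max\{s_i(\theta^j):i\in z^k\triangle z^l\}$. For $k<l$ in the interval, the same reasoning gives

$$\|\theta^k-\theta^l\|\le P^{O(1)}\mu(k,l),\qquad\mu(k,l)^2\le P^{O(1)}(H^k-H^l).\tag{6}$$

**Step 2: An upper bound on the decrease.** Take $j<k<l$ in the interval, and let $\psi(\theta)=H(\theta,z^k)-H(\theta,z^l)$. This function is $eR\mu(k,l)$-Lipschitz on $\mathcal B$.

The selection step gives $\psi(\theta^{k-1})\le0$, and the retraining step gives $H^k-H^l\le\psi(\theta^l)$. Applying (6) to the pair $(k-1,l)$, we obtain

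$$H^k-H^l\le P^{O(1)}\mu(k,l)\sqrt{H^{k-1}-H^l}.\tag{7}$$

**Step 3: One scale per cell.** Group the indices $k>j$ of the interval by the vector of cell counts of $z^k$. There are at most $(N+1)^G$ groups. Fix one, with counts $n_c$, and ignore the cells with $n_c=0$.

Let $M_c$ be the $n_c$-th largest margin in cell $c$ at $\theta^j$, and put $\tau_c=1/(1+e^{M_c})$. Each member of the group selects $n_c$ points of largest margin in cell $c$ at some model in $\mathcal B$. Hence, if two members differ at a point $i$ of cell $c$, then $|m_i(\theta^j)-M_c|\le2$. In that case $s_i(\theta^j)$ is within a factor $e^2$ of $\tau_c$.

Number the cells so that $\tau_1\ge\tau_2\ge\cdots$. Consider members $k_1<\dots<k_n$ that agree on all cells before $c$. We claim that they have only $P^{O(1)}$ different restrictions to cell $c$.

Let $\Gamma_a=H^{k_a}-H^{k_n}$. We have $k_{a+1}-1\ge k_a$, and any two of these members have $\mu\le e^2\tau_c$. So (7) gives

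$$\Gamma_{a+1}\le K\tau_c\sqrt{\Gamma_a},\qquad K=P^{O(1)}.$$

Thus $x_a=\Gamma_a/(K\tau_c)^2$ satisfies $x_{a+1}\le\sqrt{x_a}$. All margins are at most $P^{O(1)}$, so $x_1\le\exp(P^{O(1)})$. After $O(\log P)$ members, we therefore have $\Gamma_a\le2K^2\tau_c^2$. By (6), each later change on cell $c$ lowers $H$ by at least $P^{-O(1)}\tau_c^2$. This proves the claim.

Applying the claim cell by cell, each group contains at most $P^{O(G)}$ different selections. The selections $z^1,\dots,z^T$ are distinct, so summing over groups and intervals proves (ii). ∎

Part (i) also bounds the running time for measures with no count structure.

**Corollary 8.** *On the event of Theorem 7, the following hold for arbitrary $F$.*

*(i) If all $\|x_i\|\le2$, then $T\le P^{O(1)}e^{8/\sqrt\lambda}$.*

*(ii) Suppose that $Z$ is closed under adding points and that, for some $\tau\in(0,1]$, we have $\rho N(F(z+e_i)-F(z))\le t-\tau$ whenever $z\in Z$ and $i\notin z$. Then $T\le P^{O(1)}/\tau^2$.*

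*Proof.* In (i), Lemma 3(a) bounds all margins by $\log N+4/\sqrt\lambda$. So all slopes are at least $e^{-4/\sqrt\lambda}/(2N)$.

In (ii), an optimal selection contains every point of loss below $\tau$. A dropped point therefore has slope $1-e^{-\ell(m_i)}\ge\tau/2$. Among any $N+1$ consecutive iterations before $T$, at least one drops a point. Both claims now follow from Theorem 7(i). ∎

We remark that (i) the four measures of Ye and Xie are based on the four cells given by group and label, so Theorem 7(ii) applies to them for every $\rho$; (ii) hard constraints on those measures, including zero tolerance, are covered through $Z$; and (iii) Corollary 8 allows any number of overlapping groups.

## 5. Variation I: Support Vector Machines

Proposition 6 has no analogue for the hinge loss, because points lying exactly on the margin can absorb the effect of an exchange. This section determines the resulting cost, up to a logarithmic factor in the exponent.

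### 5.1 A Subexponential Upper Bound

**Theorem 9.** *In the hinge model, for arbitrary $(F,Z)$, with probability at least $1-P^{-d}$ every run has length at most $P^{O(\sqrt d)}$.*

*Proof.* We work on the event of Proposition 5. Apply (F1) to $\sum_iz_ia_i$ for each $z\in\mathcal C\setminus\{0\}$, and use Lemma 3(b). Outside an event of probability $P^{-3d}$, all these selections satisfy $\|w(z)\|\ge2\beta$, where $\beta=P^{-O(1)}$.

Let $r=\lceil\sqrt d\rceil+1$ and $J=(4d+2)^r+1$. Let $\delta=1/\lceil P^{C\sqrt d}\rceil\le\beta$, where the constant $C$ will be chosen last. Call $w^k,\dots,w^{k+J}$, with $1\le k\le T-J$, a *stall* if all these models lie within $\delta$ of $w^k$. We show that stalls are unlikely.

**Step 1: The structure of a stall.** The models of a stall are distinct, so $w^k\ne0$. Fix a $\delta$-net of the shell $\{2\beta\le\|w\|\le P\}$, contained in the shell and of size at most $(3P/\delta)^d$. The stall lies in the ball of radius $2\delta$ around some net point $v$. Put

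$$m_i=a_i^\top v,\qquad\varepsilon=2R\delta,\qquad A=\{i:m_i<1-\varepsilon\},\qquad E=\{i:|m_i-1|\le\varepsilon\}.$$

Points outside $A\cup E$ have zero loss throughout the ball. If two of $z^{k+1},\dots,z^{k+J}$ agreed on $A\cup E$, their training objectives would coincide on a ball containing both minimizers. So these $J$ restrictions are distinct. Consequently, one of the following holds:

- (a) $|E|\ge2d$;
- (b) $|E|<2d$, and one of the selections omits at least $r$ points of $E$;
- (c) $|E|<2d$, and the selections have more than $2^r$ different restrictions to $A$.

Indeed, if all three fail, there are at most $(2d+1)^r2^r<J$ restrictions.

Now fix $v$. The $m_i$ are independent, with densities at most $1/(\varsigma\beta)$. They are also independent of the projections $\tilde a_i$ of the $a_i$ onto $v^\perp$. Let $K$ be a sufficiently large power of $P$, independent of $C$. A given set $E'$ lies in $E$ with probability at most $(K\delta)^{|E'|}$. In particular, (a) has probability at most $(NK\delta)^{2d}$.

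**Step 2: The probability of stationarity.** Let $z$ be one of the $J$ selections. Optimality of $w(z)$ gives

$$2\lambda Nw(z)=\sum_i\alpha_ia_i,$$

where $\alpha_i=z_i$ on $A$, $\alpha_i\in[0,z_i]$ on $E$, and $\alpha_i=0$ elsewhere. Since $\|w(z)\|\ge\beta$, we have $\max_i\alpha_i\ge2\lambda\beta/R$.

Round $\alpha$ up to multiples of $\delta$ and project onto $v^\perp$. This gives $\|\sum_i\alpha_i\tilde a_i\|\le5NR\delta$. Given $z$ and the margins, there are at most $(2/\delta)^{|E\cap z|}$ rounded vectors. By (F1), the conditional probability that one of them satisfies both inequalities is at most

$$(2/\delta)^{|E\cap z|}(K\delta)^{d-1}.\tag{8}$$

In case (b), $|E\cap z|\le|E|-r$. Multiply (8) by $(K\delta)^{|E|}$, and sum over the $P^{O(d)}$ choices of $E$ and $z\in\mathcal C$. A stall of type (b) at $v$ then has probability at most $P^{O(d)}\delta^{d-1+r}$.

**Step 3: The probability of multiple ties.** In case (c), fact (F2) gives a set $I\subseteq A$ of size $r$ on which $r+1$ of the selections have affinely independent patterns $\pi_0,\dots,\pi_r$. Each of these selections is optimal at a model in the ball, so it is within $2\varepsilon$ of optimal at $v$.

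Let $V(\pi)$ be the minimum of $H(v,z)$ over $z\in Z$ with pattern $\pi$, omitting the losses of the points in $I$. It depends only on margins outside $I$. The numbers

$$V(\pi_j)+\pi_j^\top(\mathbf 1-m_I)/N,\qquad j=0,\dots,r,$$

differ by at most $2\varepsilon$. By (F3), this has probability at most $(K\delta)^r$ given the other margins.

There are at most $N^r2^{r(r+1)}=P^{O(d)}$ choices of $I$ and the patterns. Combining this with $(K\delta)^{|E|}$ and (8), and summing as before, gives the bound $P^{O(d)}\delta^{d-1+r}$ for type (c) as well.

**Step 4: Counting iterations.** Summing over the net, a stall occurs with probability at most $P^{O(d)}(\delta^d+\delta^{r-1})$. For large $C$, this is at most $P^{-3d}$.

Without stalls, the squared lengths of any $J$ consecutive steps between times $1$ and $T$ sum to at least $\delta^2/J$. By (3), $T\le P^{O(1)}J^2/\delta^2=P^{O(\sqrt d)}$. ∎

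### 5.2 A Nearly Matching Lower Bound

**Theorem 10.** *Each of the following holds for infinitely many $d$, on an instance of the hinge model with $Z=\{0,1\}^N$, $N=O(d)$, $t=1$ and $P=d^{O(1)}$, with probability $1-o(1)$.*

*(i) For a convex quadratic $F$, some run has length $2^{\Omega(\sqrt d)}$.*

*(ii) For equal opportunity and every $\rho\ge0$, some run has length at least $2^{d^{1/6}}$.*

Noise would destroy a counter placed in the centers. We instead create exponentially many nearly orthogonal subspaces to which a run can be confined. In one of them, the noise itself forms the counter.

**Lemma 11.** *There is a constant $C$ with the following property. Take a counter with parameters $(r,q,Q)$, $Q\ge2$, and length $L$. Let $D\ge Crq^3\log(QD)$ be a power of two, and set*

$$d=D+q,\qquad N=2D+r,\qquad t=1,\qquad\lambda=1/(4N),\qquad\sigma=D^{-5}.$$

*Then there are centers of norm at most $\sqrt2$, and a penalty proportional to $F_0$ on the last $r$ points, such that some run has length at least $L-1$ with probability $1-o(1)$ as $D\to\infty$. The first $2D$ points form pairs, and this run always selects one point of each pair.*

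*Proof.* We proceed in three steps.

**Step 1: The subspaces.** Let $h_0=\mathbf 1,h_1,\dots,h_q\in\{\pm1\}^D$ be orthogonal rows of a Hadamard matrix. For $j\in[D]$, give the pair $a_{j,+},a_{j,-}$ the centers

$$\big(\pm e_j,\ q^{-1/2}(h_1(j),\dots,h_q(j))\big)\in\mathbb R^D\times\mathbb R^q .$$

The last $r$ points have center zero. In this proof we write them as $a_i=\sigma g_i$, with $g_i$ standard Gaussian. With probability $1-o(1)$, all $N$ noise vectors have norm at most $3\sigma\sqrt D$.

For $\xi\in\{\pm1\}^D$, let $A_\xi$ have rows $a_{j,\xi_j}$. Let $w_\xi$ be the minimum-norm solution of $A_\xi w=\mathbf 1$, and let $\Pi_\xi$ be the projection onto $\ker A_\xi$. Let $V_\xi$ have $q+1$ orthonormal columns: first $w_\xi/\|w_\xi\|$, then a basis of the kernel.

Without noise, $A_\xi A_\xi^\top=I+q^{-1}\sum_{k\ge1}h_kh_k^\top$. Hence $(A_\xi A_\xi^\top)^{-1}\mathbf 1=\mathbf 1$ and $w_\xi=(\xi,0)$. The kernel has the basis $(\xi\circ h_k,-\sqrt q\,e_k)/\sqrt{D+q}$, where $\circ$ is the coordinatewise product.

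The unperturbed matrix has all singular values at least one, and the noise changes it by at most $3D^{-4}$ in operator norm. So, uniformly in $\xi$, these formulas hold up to errors $O(D^{-3})$ for a suitable choice of kernel bases.

**Step 2: The dynamics.** Select the points indicated by $\xi$, together with a subset $z$ of the last $r$ points. The trained model is

$$w=w_\xi+2\,\Pi_\xi\sum_iz_ia_i .$$

Indeed, $A_\xi w=\mathbf 1$, and the last $r$ margins are $o(1)$. Moreover, $w=A_\xi^\top\alpha+2\sum_iz_ia_i$ with

$$\alpha=(A_\xi A_\xi^\top)^{-1}\Big(\mathbf 1-2A_\xi\sum_iz_ia_i\Big)=\mathbf 1+o(1)\in[0,2]^D .$$

These are the optimality conditions, since $1/(2\lambda N)=2$.

At $w$, the selected point of each pair has loss $0$ and its partner has loss $2+o(1)$. As $t=1$, the next selection keeps $\xi$.

Write $V_\xi^\top g_i=(u_i,v_i)\in\mathbb R\times\mathbb R^q$. Each of the last $r$ points has $\ell(m_i)-t=-m_i$, where

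$$m_i=\sigma\|w_\xi\|u_i+2\sigma^2v_i^\top\sum_jz_jv_j .$$

Put $\gamma=1/(QD)$, $\varepsilon=(QD)^{-12}$ and $\rho F=2\sigma^2\gamma^2F_0/N$. Let $\mathcal E_\xi$ be the event that, for every $i$,

$$\Big\|(u_i,v_i)-\big(2\sigma\gamma^2c_i/\|w_\xi\|,\ \gamma p_i\big)\Big\|_\infty\le\varepsilon.\tag{9}$$

On $\mathcal E_\xi$, the selection objective for the last $r$ points, divided by $2\sigma^2\gamma^2/N$, differs from (2) by $o(1)$. The run therefore follows the counter.

**Step 3: Some $\mathcal E_\xi$ occurs.** Condition on the first $2D$ points, and put $p=(2\varepsilon/\sqrt{2\pi})^{r(q+1)}$. The box in $\mathbb R^{r(q+1)}$ defined by (9) lies within $o(1)$ of the origin. Hence $(1-o(1))p\le\mathbb P(\mathcal E_\xi)\le p$.

For two sign vectors, let $W=V_\xi^\top V_{\xi'}$. The covariance of $(V_\xi^\top g_i,V_{\xi'}^\top g_i)$ has determinant $\det(I-W^\top W)\ge1-\|W\|_F^2$. Bounding the joint density by its maximum gives

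$$\mathbb P(\mathcal E_\xi\cap\mathcal E_{\xi'})\le p^2\exp(r\|W\|_F^2)\qquad\text{if }\|W\|_F\le1/2.\tag{10}$$

Define $Y_{kl}=D^{-1}\sum_j\xi_j\xi'_jh_k(j)h_l(j)$ for $0\le k,l\le q$. By Step 1,

$$\|W\|_F\le\|Y\|_F+O(q^{3/2}/D),\qquad\text{so}\qquad r\|W\|_F^2\le2r\|Y\|_F^2+o(1).$$

Draw $M=\lceil D/p\rceil$ independent uniform sign vectors. Note that $\log M=O(rq\log(QD))$. For each pair, every $Y_{kl}$ is an average of $D$ independent signs. Let $\mathcal G$ be the event that all pairs have $\|Y\|_F\le1/4$. For large $C$, Hoeffding's inequality gives

$$\mathbb P(\mathcal G^c)\le2M^2(q+1)^2e^{-D/(32(q+1)^2)}=o(1).$$

Jensen's inequality and the subgaussian bound $\mathbb Ee^{sY_{kl}^2}\le(1-2s/D)^{-1/2}$ give

$$\mathbb E\exp(2r\|Y\|_F^2)\le\big(1-4r(q+1)^2/D\big)^{-1/2}=1+o(1).$$

Let $X$ count the drawn vectors for which $\mathcal E_\xi$ occurs, and set $X=0$ outside $\mathcal G$. Then $\mathbb EX\ge(1-o(1))Mp$. By (10), $\mathbb EX^2\le Mp+(1+o(1))M^2p^2$. Since $Mp\ge D$,

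$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}=1-o(1).\qquad∎$$

*Proof of Theorem 10.* Dividing all features by $\sqrt2$ and $\lambda$ by $2$ leaves the selections unchanged and puts the centers in the unit ball.

For (i), apply Lemma 11 to the binary counter. Here $q=1$ and $Q=2^r$, so $D=O(r^2)$ suffices.

For (ii), use the counter of Lemma 2. Then $D=O(r^5\log r)$ suffices, so $L-1\ge2^{d^{1/6}}$ for large $r$. This settles $\rho=0$.

The construction specifies only the vectors $a_i$, so we may choose the labels and groups freely. Give label $-1$ to the last $r$ points and label $+1$ to the others. Put half of the pairs in each protected group. The equal opportunity penalty is the absolute difference between the fractions of positive points selected in the two groups. It is nonnegative and vanishes along the run, so the same run occurs for every $\rho\ge0$. ∎

## 6. Variation II: Black-Box Classifiers

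A black-box learner may ignore small changes in the features, so here we perturb the thresholds instead. Replace $t$ by independent $t_1,\dots,t_N$ with densities at most $\phi$, where $\phi\ge1$.

Training on $z$ returns losses $u(z)\in[0,1]^N$ and a regularization value $\mathcal R(z)\in[0,1]$. Call the learner *exact* if

$$z^\top u(z)/N+\mathcal R(z)\le z^\top u(z')/N+\mathcal R(z')\qquad\text{for all }z,z'\in Z.$$

Any deterministic global minimizer over a model class, convex or not, has this property. A run ends when a selection repeats.

**Theorem 12.** *For every exact learner and every $(F,Z)$, the longest run has expected length at most $\phi\,2^{O(\sqrt N)}$.*

*Proof.* After retraining on $z$, the objective equals $U(z)-t^\top z/N$, where $U$ does not depend on $t$. Exactness makes it nonincreasing along a run. As in (3), its total decrease after the first step is at most $2$.

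Let $r=\lceil\sqrt N\rceil$, and consider $2^r$ consecutive distinct selections. Let $v_0$ be the first. Let $v_1,\dots,v_r$ be the first $r$ selections that leave the affine hull of those before them; they exist by (F2). Let $\bar v_j$ be the selection immediately before $v_j$. Choose $r$ coordinates $I$ on which $v_0,\dots,v_r$ remain affinely independent.

Record $v_0$, the set $I$, and the patterns on $I$ of all $\bar v_j$ and $v_j$ with $j\ge1$. There are at most $2^NN^r4^{r^2}$ records.

A record and the thresholds outside $I$ determine all these selections recursively. Indeed, $\bar v_j$ is the only point of the affine hull of $v_0,\dots,v_{j-1}$ with its pattern. Then $v_j$ is the best selection for the losses $u(\bar v_j)$ among those with its pattern, and this comparison does not involve $t_I$.

If the objective falls by at most $\delta$ over these selections, then each $(v_j-v_0)^\top t$ lies in a prescribed interval of length $N\delta$. By (F3), this has probability at most $(N\phi\delta)^r$ for each record. For $\delta=16^{-r}/(N^2\phi)$, the total probability is at most $2^N4^{-r^2}\le2^{-N}$.

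Outside this event, every run has length $O(2^r/\delta)$. No run is longer than $2^N$, so the bound on the expectation follows. ∎

We remark that the exponent $\sqrt N$ is optimal for polynomially bounded $\phi$. Lemma 11 tolerates thresholds $t_i\in[1,1+\sigma]$: shift the first target coordinate in (9) by $(1-t_i)/(\sigma\|w_\xi\|)$, and the box still lies within $o(1)$ of the origin. Rescaling the losses to $[0,1]$ changes $\phi$ by a polynomial factor.

## 7. Conclusion

On slightly noisy data, IRS for logistic regression reaches an exact fixed point in polynomially many iterations, for all the fairness measures for which it was proposed. For the hinge loss no such guarantee holds, even without a fairness term, and the worst case over all measures is $\exp(\tilde\Theta(\sqrt d))$.

These results count exact selection and retraining steps. They do not assert that the fixed point is globally optimal, and we have not optimized the polynomial exponents. The hinge results omit the intercept, and the long runs of Theorem 10 start from a selection that depends on the noise. Whether the hinge model is polynomial when started from the full data set remains open.
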